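# A short proof of the breakdown theorem for M-quantiles in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Konen and Paindaveine proved a dichotomy for M-quantiles of order $\alpha\in[0,1)$ of $n$ points in a Hilbert space, based on a convex loss function $\rho\ge 0$ that vanishes exactly at zero. If $\rho(t)/t$ is unbounded, the breakdown point is $1/n$. Otherwise it lies within $1/n$ of $(1-\alpha)/2$, and it is known exactly when $n(1-\alpha)/2$ is not an integer. We give a short, self-contained proof of this theorem in its full generality. The upper bound comes from moving an M-quantile straight towards the outliers, which treats all loss functions at once and needs no regular variation. The lower bound comes from a one-sided Lipschitz inequality for the asymmetric loss. The same inequality shortens the proof that M-quantiles exist. As a by-product, when $\rho(t)/t$ is unbounded, a single outlier causes breakdown whatever the direction in which it is sent to infinity.

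**Keywords and phrases:** Breakdown point, convex loss functions, Hilbert spaces, M-quantiles, spatial quantiles.

## 1. Introduction

Let $x_1,\dots,x_n$ be points of a real Hilbert space $H$, of any dimension, with unit sphere $\mathcal S_H$. Let $\rho:[0,\infty)\to[0,\infty)$ be convex, with $\rho(t)=0$ if and only if $t=0$. An *M-quantile* of order $\alpha\in[0,1)$ in direction $u\in\mathcal S_H$ is a minimizer over $H$ of

$$
\mu\mapsto\sum_{i=1}^n h(x_i-\mu),\qquad\text{where}\quad h(z):=\rho(\|z\|)\Big(1+\alpha\frac{\langle u,z\rangle}{\|z\|}\Big),\quad h(0):=0. \tag{1.1}
$$

On the real line, these are the M-quantiles of [1], which include the usual quantiles ($\rho(t)=t$) and the expectiles of [11] ($\rho(t)=t^2$). In higher dimensions, $\rho(t)=t$ gives the spatial quantiles of [2], and general loss functions were investigated in [6].

The breakdown point ([3]) of these estimators has long been known in some symmetric cases, that is, for $\alpha=0$. We refer to [4] for univariate M-estimators and to [5] and [10] for the spatial median. Extensions to curved spaces are given in [9] for the Huber loss and in [12] for convex losses with a bounded, concave derivative. For $\alpha>0$, the loss $\rho(t)=t$ is treated in [8] and, on Hadamard manifolds, in [13]. Allowing both $\alpha>0$ and a general $\rho$ is harder, since $h$ may then fail to be convex. Konen and Paindaveine [7] settled this case. They showed that the breakdown point is governed by

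$$
a_\rho:=\lim_{t\to\infty}\frac{\rho(t)}{t}\in(0,\infty].
$$

It equals $1/n$ if $a_\rho=\infty$, and otherwise lies between $\lceil n(1-\alpha)/2\rceil/n$ and $(\lfloor n(1-\alpha)/2\rfloor+1)/n$.

Theirs is the only proof we know of at this level of generality. For the upper bound, it develops a regular variation theory for convex functions, introduces an index $p_\rho$, and uses a Grönwall-type argument. A second argument, with an implicitly defined step size, is then needed for losses such as $t\log(1+t)$. For the lower bound, it writes $\rho$ as a linear function minus a concave remainder and estimates three terms after a truncation.

The purpose of this note is to replace these steps with two direct comparisons.

(a) For the upper bound, we compare an M-quantile with the point reached by moving it a *fixed* distance straight towards the outliers. The residuals of the outliers keep their direction, so the change in their loss is explicit. One inequality, (4.1) below, then gives both cases of the dichotomy.

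(b) For the lower bound, we show that $h$, convex or not, is Lipschitz with constant $(1+\alpha)a_\rho$ when $a_\rho<\infty$. This is the constant of the linear loss $a_\rho t$, so the classical comparison with the origin used for the spatial median (see, e.g., [10]) applies with no remainder to control.

No result of the papers above is used. The breakdown arguments need only elementary properties of convex functions of one variable. Existence also needs Fatou's lemma and basic facts on weak convergence.

Section 2 proves the Lipschitz inequality and the existence of M-quantiles. Section 3 defines the breakdown points. Sections 4 and 5 prove the upper and lower bounds, and the theorem of [7] is obtained as Corollary 5.1. Section 6 contains some comments. An appendix, which the rest of the note does not need, gives a short proof of the uniqueness criterion of [6, 7].

## 2. Existence of M-quantiles

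Let $\mathcal C$ be the class of convex functions $\rho:[0,\infty)\to[0,\infty)$ that vanish at zero and nowhere else. The piecewise smoothness also assumed in [7] will not be needed. Throughout, $\rho\in\mathcal C$, $\alpha\in[0,1)$ and $u\in\mathcal S_H$ are fixed.

For $t>0$, let $\varphi(t):=\rho(t)/t$ and let $\psi(t)$ be the left-derivative of $\rho$ at $t$. Put $\varphi(0)=\psi(0)=0$. By convexity, $\varphi$ and $\psi$ are non-decreasing, and

$$
\rho(t)-\rho(s)\le\psi(t)(t-s)\qquad\text{and}\qquad\varphi(t)\le\psi(t)\le a_\rho \tag{2.1}
$$

for all $s,t\ge0$. The last two inequalities follow from the first with $s=0$ and $s\to\infty$. As in Section 2 of [7], we factorize the function in (1.1) as

$$
h(z)=\varphi(\|z\|)\,q(z),\qquad q(z):=\|z\|+\alpha\langle u,z\rangle .
$$

The function $q$ is positively homogeneous and $(1+\alpha)$-Lipschitz, and $(1-\alpha)\|z\|\le q(z)\le(1+\alpha)\|z\|$. In particular,

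$$
(1-\alpha)\rho(\|z\|)\le h(z)\le(1+\alpha)\rho(\|z\|). \tag{2.2}
$$

Existence and breakdown require only one lemma.

**Lemma 2.1.** *For all $z,\mu\in H$,*

$$
h(z)-h(z-\mu)\le(1+\alpha)\,\psi(\|z\|)\,\|\mu\|.
$$

*Proof.* With $t=\|z\|$ and $s=\|z-\mu\|$, we have

$$
h(z)-h(z-\mu)=\varphi(t)\{q(z)-q(z-\mu)\}+\{\varphi(t)-\varphi(s)\}\,q(z-\mu).
$$

The first term is at most $(1+\alpha)\varphi(t)\|\mu\|$. By (2.1) and the inequality $t-s\le\|\mu\|$,

$$
\{\varphi(t)-\varphi(s)\}\,s=\rho(t)-\rho(s)-\varphi(t)(t-s)\le\{\psi(t)-\varphi(t)\}\,\|\mu\|.
$$

The right-hand side is non-negative and $0\le q(z-\mu)\le(1+\alpha)s$, so the second term is at most $(1+\alpha)\{\psi(t)-\varphi(t)\}\|\mu\|$. Adding the two bounds gives the result. □

An estimate of this type, with a larger constant and an extra term, appears in the proof of Lemma A.3 in [7], where it serves to justify Fatou's lemma. Having the constant $1+\alpha$ is what makes it usable for breakdown points as well.

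Let $\mathcal P^\rho_H$ be the class of Borel probability measures $P$ on $H$ such that $\int_H\psi(\|z-\mu\|)\,dP(z)<\infty$ for every $\mu\in H$. Since $\psi$ is non-decreasing, this class contains the one considered in [7]. An M-quantile of $P\in\mathcal P^\rho_H$ is a minimizer of

$$
M(\mu):=\int_H\{h(z-\mu)-h(z)\}\,dP(z).
$$

For an empirical measure, this agrees with (1.1). The integral is finite, because Lemma 2.1, applied to the pairs $(z,\mu)$ and $(z-\mu,-\mu)$, gives

$$
-(1+\alpha)\psi(\|z\|)\|\mu\|\le h(z-\mu)-h(z)\le(1+\alpha)\psi(\|z-\mu\|)\|\mu\|. \tag{2.3}
$$

The next result is Theorem 2.1(i) in [7]. We keep the weak compactness argument of that paper, with (2.3) now supplying the domination needed for both coercivity and semicontinuity.

**Theorem 2.1.** *Every $P\in\mathcal P^\rho_H$, and in particular every finite sample, has an M-quantile of order $\alpha$ in direction $u$.*

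*Proof.* Take a sequence $(\mu_k)$ with $M(\mu_k)\to\inf M\le M(0)=0$. Suppose that $\|\mu_k\|\to\infty$ along a subsequence. By (2.3), the functions $z\mapsto\{h(z-\mu_k)-h(z)\}/\|\mu_k\|$ have a common integrable minorant. Along this subsequence, Fatou's lemma and (2.2) then give

$$
\liminf_{k\to\infty}\frac{M(\mu_k)}{\|\mu_k\|}\ge(1-\alpha)a_\rho>0,
$$

which is impossible. Hence $(\mu_k)$ is bounded, and we may assume that it converges weakly to some $\mu\in H$.

The norm is weakly lower-semicontinuous, hence so is $q$. So is $\varphi(\|\cdot\|)$, since $\varphi$ is non-decreasing and left-continuous. Both factors of $h$ being non-negative, we get $h(z-\mu)\le\liminf_k h(z-\mu_k)$ for every $z$. Fatou's lemma, again justified by (2.3), yields $M(\mu)\le\liminf_k M(\mu_k)=\inf M$. □

## 3. Breakdown point of M-quantiles

For a sample $y=(y_1,\dots,y_n)$ in $H$, let $Q(y)$ be the set of its M-quantiles of order $\alpha$ in direction $u$. By Theorem 2.1 and its proof, this set is non-empty and bounded. It may contain several points, which is why [7] uses two breakdown points.

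Fix a sample $x=(x_1,\dots,x_n)$, and let $\mathcal Y_\ell$ be the set of samples that differ from $x$ in at most $\ell$ entries. The *lower* and *upper breakdown points* are

$$
\underline{\mathrm{BDP}}(x):=\min\Big\{\frac{\ell}{n}:\ \sup_{y\in\mathcal Y_\ell}\ \sup_{\mu\in Q(y)}\|\mu\|=\infty\Big\}
$$

and

$$
\overline{\mathrm{BDP}}(x):=\min\Big\{\frac{\ell}{n}:\ \sup_{y\in\mathcal Y_\ell}\ \inf_{\mu\in Q(y)}\|\mu\|=\infty\Big\},
$$

where $\ell$ ranges over $\{1,\dots,n\}$. The first asks that some M-quantile escape to infinity and the second that all of them do, so $\underline{\mathrm{BDP}}(x)\le\overline{\mathrm{BDP}}(x)$. In [7], distances are measured from a point of $Q(x)$ instead of the origin, which gives the same two quantities.

## 4. Upper bound

We use the same contamination as [7], in which $\ell$ observations are moved to a common distant point.

**Theorem 4.1.** *Let $v\in\mathcal S_H$ and $\ell\in\{1,\dots,n\}$. For $r>0$, let $y^r:=(rv,\dots,rv,x_{\ell+1},\dots,x_n)$. If*

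$$
a_\rho=\infty\qquad\text{or}\qquad\ell>\frac{n(1-\alpha\langle u,v\rangle)}{2},
$$

*then $\inf\{\|\mu\|:\mu\in Q(y^r)\}\to\infty$ as $r\to\infty$.*

*Proof.* Suppose that the conclusion fails. Then there are $r_k\to\infty$ and a bounded sequence of M-quantiles $\mu_k\in Q(y^{r_k})$. Choose $K$ such that $\|x_i-\mu_k\|\le K$ for all $i$ and $k$. Write $r_kv-\mu_k=d_kv_k$ with $d_k\ge0$ and $v_k\in\mathcal S_H$. Then $d_k\to\infty$ and $\|v_k-v\|\to0$.

Fix $t>0$ and, for $k$ so large that $d_k>t$, replace $\mu_k$ with $\mu_k+tv_k$ in the objective function. Since $\varphi$ is non-decreasing, each of the first $\ell$ terms decreases by

$$
\{\rho(d_k)-\rho(d_k-t)\}\,q(v_k)\ge t\,\varphi(d_k)\,q(v_k).
$$

Each of the other $n-\ell$ terms is non-negative, so it increases by at most its new value, which is

$$
h(x_i-\mu_k-tv_k)\le\varphi(K+t)\{t\,q(-v_k)+2K\}.
$$

As $\mu_k$ is a minimizer, the total decrease cannot exceed the total increase. Dividing by $t$ and letting $k\to\infty$, we obtain

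$$
\ell\,a_\rho\,q(v)\le(n-\ell)\,\varphi(K+t)\Big\{q(-v)+\frac{2K}{t}\Big\}. \tag{4.1}
$$

The right-hand side is finite and $q(v)>0$, so $a_\rho<\infty$. Letting $t\to\infty$ and dividing by $a_\rho$ now gives $\ell q(v)\le(n-\ell)q(-v)$, that is, $2\ell\le n(1-\alpha\langle u,v\rangle)$. Thus neither assumption of the theorem holds. □

This result contains Theorems 5.1 and 5.2 of [7]. The latter is the case $a_\rho=\infty$, $\ell=1$, $v=u$. The former takes $\ell=\lfloor n(1-\alpha\langle u,v\rangle)/2\rfloor+1$ when $p_\rho=1$, and $\ell=1$ when $p_\rho>1$. Here, $p_\rho$ is the left-derivative at $c=1$ of $\gamma(c)=\limsup_{t\to\infty}\rho(ct)/\rho(t)$ if $\gamma$ is finite everywhere, and $p_\rho=\infty$ otherwise. Since $a_\rho<\infty$ gives $\gamma(c)=c$, the condition $p_\rho>1$ forces $a_\rho=\infty$, so both cases are covered.

Theorem 4.1 is in fact slightly stronger. For losses with $p_\rho=1$ and $a_\rho=\infty$, such as $t\log(1+t)$, it shows that one outlier suffices in every direction $v$, whereas [7] obtains this for $v=u$.

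## 5. Lower bound

When $a_\rho$ is finite, Lemma 2.1 limits the effect of an outlier regardless of its position.

**Theorem 5.1.** *If $a_\rho<\infty$ and $\ell<n(1-\alpha)/2$, then $\sup_{y\in\mathcal Y_\ell}\sup_{\mu\in Q(y)}\|\mu\|<\infty$.*

*Proof.* Put $m:=\max_i\|x_i\|$. Let $y\in\mathcal Y_\ell$ and $\mu\in Q(y)$, and assume that $R:=\|\mu\|>m$. Select $n-\ell$ indices $i$ with $y_i=x_i$. For these, (2.2) gives

$$
h(y_i-\mu)-h(y_i)\ge(1-\alpha)\rho(R-m)-(1+\alpha)\rho(m).
$$

For the other $\ell$ indices, Lemma 2.1 and (2.1) give $h(y_i-\mu)-h(y_i)\ge-(1+\alpha)a_\rho R$. Since $\mu$ is a minimizer, the $n$ differences have a non-positive sum, so

$$
(n-\ell)\{(1-\alpha)\rho(R-m)-(1+\alpha)\rho(m)\}-\ell(1+\alpha)a_\rho R\le0. \tag{5.1}
$$

The left-hand side is a function of $R$ that does not involve $y$. Divided by $R$, it tends to $a_\rho\{n(1-\alpha)-2\ell\}>0$ as $R\to\infty$. Hence (5.1) bounds $R$ uniformly in $y$ and $\mu$. □

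We can now deduce the breakdown theorem of Konen and Paindaveine (Corollary 6.1 in [7]).

**Corollary 5.1.** *Let $\rho\in\mathcal C$, $\alpha\in[0,1)$ and $u\in\mathcal S_H$, and let $x$ be any sample of size $n$ in $H$.*

*(i) If $a_\rho=\infty$, then $\underline{\mathrm{BDP}}(x)=\overline{\mathrm{BDP}}(x)=1/n$.*

*(ii) If $a_\rho<\infty$, then*

$$
\frac1n\Big\lceil\frac{n(1-\alpha)}2\Big\rceil\le\underline{\mathrm{BDP}}(x)\le\overline{\mathrm{BDP}}(x)\le\frac1n\Big(\Big\lfloor\frac{n(1-\alpha)}2\Big\rfloor+1\Big).
$$

*The two bounds coincide if $n(1-\alpha)/2$ is not an integer, and differ by $1/n$ if it is.*

*Proof.* Theorem 4.1 with $v=u$ and $\ell=1$ gives (i). With $v=u$ and $\ell=\lfloor n(1-\alpha)/2\rfloor+1\le n$, it gives the upper bound in (ii). The lower bound follows from Theorem 5.1. □

## 6. Final comments

Inequality (5.1) also yields explicit bounds, in which $m$ need only bound the norms of the $n-\ell$ unchanged observations. Under the assumptions of Theorem 5.1, suppose that $\rho(t)\ge a_\rho(t-b)$ for some $b\ge0$ and all $t\ge 0$. Since $\rho(m)\le a_\rho m$, every M-quantile $\mu$ of the contaminated sample satisfies

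$$
\|\mu\|\le\frac{(n-\ell)\{2m+(1-\alpha)b\}}{n(1-\alpha)-2\ell}.
$$

(If $\|\mu\|\le m$, this is trivial.) For $\rho(t)=t$ and $b=0$, with the origin placed at a point of $Q(x)$, this is the bound (6.33) of [7]. For the Huber loss with threshold $c$, one may take $b=c/2$.

The gap of $1/n$ in the integer case of Corollary 5.1(ii) is the same as in [7], and neither bound can be improved in general. For the univariate median with $n$ even, the lower and upper breakdown points are $1/2$ and $1/2+1/n$; see also [13].

Finally, the proofs in Sections 2–5 use the inner product only through the norm-one linear functional $\langle u,\cdot\rangle$. The only other facts they need about the normed space $H$ are that bounded sequences have weakly convergent subsequences and that this functional equals one at some unit vector $v$. Theorem 2.1 and Corollary 5.1 therefore hold, with the same proofs, in any real reflexive Banach space, with $u$ a unit vector of the dual.

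## Appendix A: Uniqueness of M-quantiles

For completeness, we also prove Theorem 2.1(ii) of [7], which is obtained there by transferring a chain of results from [6]. The convexity criterion below and its use for uniqueness are due to [6]. We verify the criterion by completing a square.

**Lemma A.1.** *If $g(t):=t^2/\rho(t)$ is concave on $(0,\infty)$, then $h_1(z):=\varphi(\|z\|)(\|z\|+\langle u,z\rangle)$ is convex on $H$.*

*Proof.* A supremum of convex functions is convex, so it suffices to find, for each $z_0\in H$, a convex minorant of $h_1$ that agrees with $h_1$ at $z_0$. For $z_0=0$, take the zero function.

Otherwise, write $z_0=te$ with $t>0$ and $e\in\mathcal S_H$. By concavity, there are $b,c\in\mathbb R$ such that $g(s)\le b+cs$ for all $s>0$, with equality at $s=t$. Letting $s\to0$ shows that $b\ge0$, hence $c\le g(t)/t=1/\varphi(t)$. Put $p:=\varphi(t)(e+u)$ and note that $\|p\|^2/2=\varphi(t)\langle p,u\rangle$, so that $\langle p,u\rangle\ge0$. For $z\neq0$,

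$$
\begin{aligned}
h_1(z)=\frac{\big\|z+\|z\|u\big\|^2}{2g(\|z\|)}
&\ge\big\langle p,\,z+\|z\|u\big\rangle-\frac{\|p\|^2}{2}\,g(\|z\|)\\
&\ge\langle p,z\rangle+\langle p,u\rangle\big\{(1-c\varphi(t))\|z\|-b\varphi(t)\big\}.
\end{aligned}
$$

Both inequalities are equalities at $z_0$, since $z_0+tu=g(t)p$ and $g(t)=b+ct$. The last expression is convex in $z$, as the coefficient of $\|z\|$ is non-negative, and it is non-positive at $z=0$. It is therefore the required minorant. □

**Proposition A.1.** *Let $P\in\mathcal P^\rho_H$ and assume that $t\mapsto t^2/\rho(t)$ is concave on $(0,\infty)$. If $P$ is not concentrated on a line, or if $\psi$ is constant on no non-empty open interval, then the M-quantile of $P$ of order $\alpha$ in direction $u$ is unique.*

*Proof.* Suppose that $\mu_0\ne\mu_1$ both minimize $M$, and let $\bar\mu$ be their midpoint. By Lemma A.1, both terms of $h=(1-\alpha)\rho(\|\cdot\|)+\alpha h_1$ are convex. The function

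$$
z\mapsto h(z-\mu_0)+h(z-\mu_1)-2h(z-\bar\mu)
$$

is thus non-negative. Its integral is $M(\mu_0)+M(\mu_1)-2M(\bar\mu)\le0$, so it vanishes $P$-almost everywhere. Write $s_j:=\|z-\mu_j\|$. Since $\alpha<1$, both inequalities in

$$
\rho(\|z-\bar\mu\|)\le\rho\Big(\frac{s_0+s_1}{2}\Big)\le\frac{\rho(s_0)+\rho(s_1)}{2}
$$

must be equalities for $P$-almost every $z$.

As $\rho$ is strictly increasing, the first equality means that $z-\mu_0$ and $z-\mu_1$ are non-negative multiples of the same unit vector. Hence $z$ lies on the line through $\mu_0$ and $\mu_1$, and $s_0\ne s_1$. The second equality then makes $\rho$ affine between $s_0$ and $s_1$. So $P$ is concentrated on a line and $\psi$ is constant on a non-empty open interval, contrary to the assumption. □
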